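# Limits of Efficiency Ordering for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic gradient descent (SGD) driven by a possibly non-Markovian random walk on a graph with $n$ nodes, and ask how far its limiting covariance can be reduced by the choice of walk. Hu, Doshi and Eun showed that the non-backtracking walk improves on the simple random walk, and that shuffling has zero covariance. On random $d$-regular graphs, we determine the limit of such improvements for walks that have $o(n)$ bits of memory and must remain random. If the next step can never be guessed with probability above $p<1/2$, then the covariance, averaged over placements of the data, is at least $1-o(1)$ times that of i.i.d. sampling. The non-backtracking walk meets this bound and is therefore optimal for every $d\ge4$. For $p>1/2$, the ratio can be made arbitrarily small. If randomness is measured by the entropy rate, zero covariance takes $O(\log n)$ bits below the rate $\log(2\sqrt{d-1})$ and $\Theta(n)$ bits above it. We also find the entire optimal trade-off between entropy rate and covariance, in terms of the weakly self-avoiding walk on the tree. All of these optima are approached with logarithmic memory.

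## 1 Introduction

Stochastic gradient descent minimizes a finite sum $f(\theta)=\frac1n\sum_{i=1}^nF(\theta,i)$ over a convex set $\Theta$ through the iteration

$$\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t-\gamma_{t+1}\nabla F(\theta_t,X_{t+1})\big),\tag{1}$$

where $\gamma_t$ is a diminishing step size and the input sequence $\{X_t\}$ takes values in $[n]=\{1,\dots,n\}$. In decentralized optimization each summand is held by one node of a network, so $\{X_t\}$ has to be a walk on that network.

**Efficiency ordering:** Hu, Doshi and Eun [1] proved that an input with smaller asymptotic variance as a Monte Carlo sampler gives (1) a smaller limiting covariance. Building on [2, 3], they deduced that the non-backtracking random walk (NBRW) improves on the simple random walk (SRW). They also showed that shuffling has zero limiting covariance. Both arguments treat the input as a Markov chain on an augmented state space. That space has polynomial size for NBRW and super-exponential size for random shuffling, which raises the question of what is possible in between.

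**Existing approach, adding memory:** Self-repellent walks [4, 5] and history-driven targets [6] make the covariance arbitrarily small, and the true self-avoiding walk has sampling error $O(\sqrt{\log t}/t)$ [7]. These methods keep a counter for every node or edge. To cut this cost, [6] proposes a heuristic cache and [8] uses a summary of constant size. These works give algorithms, and do not show that any amount of memory is necessary.

**Alternative approach, lower bounds at a fixed level of randomness:** A deterministic tour already has zero covariance. However, one reason given in [1] for using a random walk is that a random route protects the nodes' data. We therefore fix how random the walk must be.

The tension between balance and predictability goes back to Efron's biased coin [9]; see [10] for recent results without a memory constraint. The closest lower bound we know is due to Menuhin and Naor [11]. They show by a compression argument that if a permutation of $[n]$ is dealt with $m$ bits of memory, then $\Omega(n/m)$ of its entries can be guessed in expectation. Their result concerns exact permutations with unrestricted access. Here the sampler moves on a graph, may leave imbalances uncorrected for arbitrarily long, and need only reduce the variance by a constant factor.

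**Contributions:** On almost every regular graph, we prove the following.

- Walks with sublinear memory have a sharp threshold at guessing probability $1/2$. Below it, none improves on NBRW by a constant factor. The gain of NBRW over SRW found in [1] is thus the largest possible.
- Zero covariance with sublinear memory has a sharp threshold at entropy rate $\log(2\sqrt{d-1})$. Above it, we determine the optimal covariance exactly.
- Linear memory removes both obstructions, so the memory lower bounds have the right order.

The lower bounds allow non-reversible walks, hidden state, state stored at the nodes, and full knowledge of the graph.

## 2 Modeling Setup

**Basic notations:** Logarithms are natural, $H$ is Shannon entropy, $\le_L$ is the Loewner order, and $\|\cdot\|$ is the operator norm. The graph $G$ is simple, connected and $d$-regular on $[n]$, with $d\ge3$. Its adjacency matrix is $\mathbf A$, and $\lambda$ is the norm of $\mathbf A$ on $\mathbf 1^\perp$.

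Let $\mathbb T$ be the infinite $d$-regular tree with root $o$. A covering map $\mathbb T\to G$ with $o\mapsto u$ matches each walk from $u$ with exactly one walk from $o$, its *lift*. We write $\mathbf B_j(u,v)$ for the number of non-backtracking walks of length $j$ from $u$ to $v$. The matrix $\mathbf B_j$ is symmetric with constant row sums.

**Input sequences with finite memory:** The next definition covers any finite augmentation of the state space.

**Definition 2.1.** A *walk with memory $b$* is a process $X_t=x(S_t)$, where $\{S_t\}$ is a stationary irreducible Markov chain with at most $e^b$ states, $X_t$ is uniform on $[n]$, and $X_t,X_{t+1}$ are adjacent in $G$.

In particular $b\ge\log n\ge1$. The chain may be periodic. Its transition matrix may depend on $G$ in any way, but not on the data. We require the uniform law because the ordering in [1] compares inputs with a common stationary distribution, and that of SRW and NBRW is uniform.

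A walk is *$p$-unpredictable* if $P(X_{t+1}=v\mid X_0,\dots,X_t)\le p$ for all $t$ and $v$. Its *entropy rate* is $h(X)=\lim_t H(X_1,\dots,X_t)/t$, and this limit is also the infimum over $t$. NBRW has memory $\log(nd)$, is $\frac1{d-1}$-unpredictable, and has entropy rate $\log(d-1)$.

**Efficiency ratio:** Let $N_t(v)=\#\{1\le s\le t:X_s=v\}$, and define

$$\mathbf C_X=\lim_{t\to\infty}\frac1t\mathrm{Cov}(N_t),\qquad \rho(X)=\frac n{n-1}\mathrm{Tr}\,\mathbf C_X .$$

The asymptotic variance of a test function $g$ is $g^T\mathbf C_Xg$. Hence $X$ is more efficient than $Y$ in the sense of [1] exactly when $\mathbf C_X\le_L\mathbf C_Y$. The trace is the usual average-case criterion for samplers [12].

Let $\theta^*$ be the minimizer, with $\nabla f(\theta^*)=0$, and put $\mathbf K=\nabla^2f(\theta^*)$ and

$$\boldsymbol\Sigma_X=\sum_{u,v}\mathbf C_X(u,v)\nabla F(\theta^*,u)\nabla F(\theta^*,v)^T.$$

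Under the assumptions of [1, Lemma 3.1], applied to the chain $\{S_t\}$, the error $(\theta_t-\theta^*)/\sqrt{\gamma_t}$ is asymptotically normal with a covariance $\mathbf V_X$. This matrix solves a Lyapunov equation, so it is a linear function of $\boldsymbol\Sigma_X$ determined by $\mathbf K$ and the step size. The averaged iterates have limiting covariance $\mathbf V'_X=\mathbf K^{-1}\boldsymbol\Sigma_X\mathbf K^{-1}$. The ratio $\rho$ compares both with i.i.d. uniform sampling.

**Lemma 2.2.** Fix any such objective and assign its summands to the nodes by a uniformly random permutation. Then $\mathbb E\mathbf V_X=\rho(X)\mathbf V_{\rm iid}$ and $\mathbb E\mathbf V'_X=\rho(X)\mathbf V'_{\rm iid}$.

## 3 Limits of Efficiency Ordering

We fix $d$ and consider a sequence of graphs with $n\to\infty$ that satisfies the following assumptions.

- **(G1)** For every $\delta>0$ there is $\varepsilon\in(0,1)$ such that, for large $n$, every set $U$ of at most $\varepsilon n$ nodes spans at most $(1+\delta)|U|$ edges.
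- **(G2)** $\lambda\le2\sqrt{d-1}+o(1)$, and for every $k$, all but $o(n)$ of the balls of radius $k$ are trees.
- **(G3)** The graph has a Hamiltonian cycle.

Uniformly random $d$-regular graphs satisfy these with probability tending to one. See [13, §4.6] for (G1), [14, 15] for (G2), and [16] for (G3). We first record the baseline values, by a standard computation (compare [17]).

**Lemma 3.1.** Under (G2), $\rho(\mathrm{SRW})\to\frac d{d-2}$ and $\rho(\mathrm{NBRW})\to1$.

Memory enters through the next lemma. Any fluctuation within a time window that is not reflected in the states at its two ends can never be cancelled. Conditioning on both ends is a known device in limit theorems for Markov chains [18].

**Lemma 3.2.** For $t\ge1$, let $Z=(S_0,S_t)$ and $\mathbf C^{(t)}=\frac1t\mathbb E\,\mathrm{Cov}(N_t\mid Z)$. Then $\mathbf C^{(t)}\le_L\mathbf C_X$ and $\|\mathbf C^{(t)}\|\le t/n$.

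The optimal trade-off involves the weakly self-avoiding walk of Domb and Joyce [19].

**Definition 3.3.** For a walk $\omega=(o,\omega_1,\dots,\omega_k)$ on $\mathbb T$, let $I(\omega)=\#\{(i,j)\in[k]^2:\omega_i=\omega_j\}$. Put

$$\Omega_k(\beta)=\sum_\omega e^{-\beta I(\omega)},\qquad \varphi(\beta)=\lim_{k\to\infty}\tfrac1k\log\Omega_k(\beta).$$

By submultiplicativity, the limit exists and equals the infimum over $k$. With $h_c=\log(2\sqrt{d-1})$, define

$$R(h)=\sup_{\beta>0}\frac{h-\max\{\varphi(\beta),h_c\}}{\beta}.$$

We check in Appendix E.1 that $R(h)=0$ for $h\le h_c$, and that

$$\frac{h-h_c}{\log d-h_c}\le R(h)\le\frac d{d-2}\cdot\frac{h-h_c}{\log d-h_c}\qquad(h_c\le h\le\log d).\tag{2}$$

For a class of walks, the *optimal ratio* $\rho^*$ is the infimum of $\liminf_n\rho(X)$ over all sequences of walks in the class that have memory $o(n)$. We can now state the main result.

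**Theorem 3.4.** Assume (G1)–(G3).

1. For each $p<1/2$ there are $c_1,c_2>0$ such that, for large $n$, every $p$-unpredictable walk with memory $b$ satisfies
$$\rho(X)\ge1-c_1(b/n)^{c_2}.$$
Hence $p$-unpredictable walks have $\rho^*=1$ when $\frac1{d-1}\le p<\frac12$, and NBRW attains this value.
2. For each $p>1/2$, $p$-unpredictable walks have $\rho^*=0$.
3. For each $h<\log d$, walks with entropy rate at least $h$ have $\rho^*=R(h)$.

Each of these values of $\rho^*$ is approached arbitrarily closely by walks with memory $O(\log n)$.

The lower bounds use a window with $b\ll t\ll n$. The states at its two ends can only account for visits to a small set of nodes. A $p$-unpredictable walk with $p<1/2$ spends almost no time in a small set, and a general walk can stay in one only at entropy rate at most $h_c$. The optimal walk in part 3 alternates between a confined phase, which contributes no variance, and a weakly self-avoiding phase.

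**Remark 3.5.** The lower bounds also hold for typical objectives. Take $F(\theta,i)=\frac12(\theta-g_i)^2$ with $g$ uniform on $\{\pm1\}^n$, so that $\mathbf V'_X\ge g^T\mathbf C^{(t)}g$. The right side has mean $\mathrm{Tr}\,\mathbf C^{(t)}$ and, by Lemma 3.2, variance at most $2(t/n)\mathrm{Tr}\,\mathbf C^{(t)}$. Our proofs bound this trace from below with $t=o(n)$. By Chebyshev's inequality, for every $\eta>0$, a sublinear-memory walk in the class has $\mathbf V'_X\ge\rho^*-\eta$ on all but a vanishing fraction of these objectives.

## 4 Applications: The Price of More Efficient SGD

**High-order random walks for SGD:** Let $d\ge4$ and $\eta>0$, and suppose a walk is as unpredictable as NBRW. By Theorem 3.4 and Lemma 3.1, either of the orderings

$$\mathbf C_X\le_L(1-\eta)\,\mathbf C_{\rm NBRW},\qquad \mathbf C_X\le_L\big(1-\tfrac2d-\eta\big)\,\mathbf C_{\rm SRW}$$

forces memory $\Omega(n)$. For instance, neither can be achieved by remembering the last $o(n)$ steps, or by caching $O(\log n)$-bit counters for $o(n/\log n)$ nodes. The same method gives explicit bounds without (G1)–(G3).

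**Proposition 4.1.** Let $X$ be $p$-unpredictable with memory $b$.

1. If $p\lambda<1$, then $\rho(X)\ge1-23\,pd\,(1-p\lambda)^{-3/2}\sqrt{b/n}$.
2. Even if $X$ may jump between arbitrary nodes, $\rho(X)\ge1-23\sqrt{pb}$.

Part 2 is a counterpart of [11] for asymptotic variance. With unrestricted access, any constant-factor gain over i.i.d. sampling takes memory $\Omega(1/p)$.

**Shuffling on a graph:** The zero covariance of shuffling can be reproduced by a walk with very little memory.

**Proposition 4.2.** For every $h<h_c$, every connected $d$-regular graph has a walk with $\mathbf C_X=\mathbf 0$, entropy rate at least $h$, and memory $\log n+O_{d,h}(1)$.

For $d=3$ and $d=4$ we have $h_c>\log(d-1)$, so this walk can have a higher entropy rate than NBRW. With linear memory one can go further. The following is a finite-state form of known local balancing rules [7, 9, 20, 21], included to show that our bounds are tight.

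**Proposition 4.3.** Let $h<\log d$, $p>1/d$ and $\eta>0$. Every connected $d$-regular graph has

1. a walk with $\mathbf C_X=\mathbf 0$, entropy rate at least $h$, and memory $O_{d,h}(n)$;
2. a $p$-unpredictable walk with $\mathbf C_X\le_L\eta\,\mathbf C_{\rm SRW}$ and memory $O_{d,p,\eta}(n)$.

On random regular graphs, the memory needed for zero covariance therefore jumps from $\log n+O(1)$ at entropy rates $h<h_c$ to $\Theta(n)$ at rates $h_c<h<\log d$.

## 5 Numerical Illustration

The table gives the optimal ratio among sublinear-memory walks that are as random as NBRW, whose own ratio is $1$. The entries come from Lemma 3.1, Theorem 3.4 and (2), not from simulation.

| $d$ | $\rho(\mathrm{SRW})$ | $\rho^*$ at $p=\frac1{d-1}$ | $\rho^*$ at $h=\log(d-1)$ |
|---|---|---|---|
| 3 | 3 | open | 0 |
| 4 | 2 | 1 | 0 |
| 5 | 1.67 | 1 | 0 |
| 6 | 1.5 | 1 | between 0.37 and 0.57 |
| 10 | 1.25 | 1 | between 0.79 and 1 |
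| 101 | 1.02 | 1 | between 0.99 and 1 |

## 6 Conclusion

On almost every regular graph of degree at least four, NBRW is asymptotically optimal among equally unpredictable inputs with sublinear memory. Zero covariance with such memory is possible below the entropy rate $\log(2\sqrt{d-1})$ and impossible above it. These results concern limiting covariances, data-independent walks with uniform stationary law, and observers with unlimited computing power. We have not determined $\rho^*$ at $p=1/2$, which is the case of NBRW on cubic graphs, or its exact value for $1/d<p<1/(d-1)$.

## Appendix A: Proofs of Lemmas 2.2, 3.1 and 3.2

**Lemma 2.2.** Let $g_u$ be the gradient at $\theta^*$ of the summand placed at $u$. Then $\mathbb Eg_ug_u^T=\boldsymbol\Sigma_{\rm iid}$. Since $\sum_ug_u=0$, we also have $\mathbb Eg_ug_v^T=-\boldsymbol\Sigma_{\rm iid}/(n-1)$ for $u\ne v$. The off-diagonal entries of $\mathbf C_X$ sum to $-\mathrm{Tr}\,\mathbf C_X$, because $\mathbf C_X\mathbf 1=0$. Hence $\mathbb E\boldsymbol\Sigma_X=\rho(X)\boldsymbol\Sigma_{\rm iid}$. The placement does not change $\mathbf K$, so linearity finishes the proof. ∎

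**Lemma 3.1.** Whenever the series converges absolutely,

$$\mathrm{Tr}\,\mathbf C_X=1-\frac1n+2\sum_{j\ge1}\Big(P(X_0=X_j)-\frac1n\Big).$$

The $j$th term is bounded in modulus by the norm of the $j$-step kernel on $\mathbf 1^\perp$. For SRW this norm is $(\lambda/d)^j$. For NBRW the kernel is $\mathbf B_j/(d(d-1)^{j-1})$, and

$$\sum_j\mathbf B_jz^j=(1-z^2)\big(\mathbf I-z\mathbf A+(d-1)z^2\mathbf I\big)^{-1}.$$

For $|x|\le\lambda$, the roots of $y^2-xy+d-1$ have modulus at most $\sqrt{d-1}+o(1)$. So $\mathbf B_j$ has norm at most $2(j+1)(\sqrt{d-1}+o(1))^j$ on $\mathbf 1^\perp$.

In both cases the terms decay geometrically, uniformly for large $n$. By (G2), each term converges to the corresponding return probability on $\mathbb T$. These probabilities sum over $j\ge1$ to $1/(d-2)$ for SRW and to $0$ for NBRW. ∎

**Lemma 3.2.** Given $S_0,S_t,\dots,S_{jt}$, the $j$ windows are independent, and each has the law of a window conditioned on its own two ends. The law of total covariance gives $\mathrm{Cov}(N_{jt})\ge_L jt\,\mathbf C^{(t)}$. Divide by $jt$ and let $j\to\infty$. For the second claim,

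$$t\,g^T\mathbf C^{(t)}g\le\mathbb E(g^TN_t)^2\le t^2\|g\|_2^2/n.\qquad∎$$

In what follows, $m_z=\mathbb E[N_t\mid Z=z]$. Note that $\|m_z\|_1=t$ and that $Z$ takes at most $e^{2b}$ values.

## Appendix B: Proofs of Proposition 4.1 and Theorem 3.4(1)

### B.1 Walks that spread out

The first half of the next proof adapts the norm recursion used for expander Chernoff bounds [22].

**Lemma B.1.** Let $1<q\le2$, $q'=q/(q-1)$, $k\ge1$, $0\le\kappa<1$ and $a\ge n^{-1/q'}$. Suppose that for every $s$ and every nonnegative function $W$ of $(X_0,\dots,X_s)$, the vectors $\mu(u)=\mathbb E[W\mathbb 1_{X_s=u}]$ and $\nu(v)=\mathbb E[W\mathbb 1_{X_{s+k}=v}]$ satisfy

$$\|\nu\|_q\le\kappa\|\mu\|_q+a\|\mu\|_1.\tag{3}$$

Then for every multiple $t$ of $k$ there is $Q\in[0,t]$ with

$$\mathrm{Tr}\,\mathbf C^{(t)}\ge1-Q/t,\qquad(1-\kappa)Q\le5kb+2.5\,ta\,Q^{1/q'}.\tag{4}$$

*Proof.* Put $\epsilon=(1-\kappa)/2$. Fix $w:[n]\to[0,1]$ and $s\in[k]$. Let $Y_j=X_{s+jk}$ and

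$$\mu_j(v)=\mathbb E\Big[\mathbb 1_{Y_j=v}\prod_{0\le i<j}(1+\epsilon w(Y_i))\Big].$$

Apply (3) with $\mu=(1+\epsilon w)\mu_j$ and $\nu=\mu_{j+1}$. Since $\kappa(1+\epsilon)\le1-\epsilon$, we have

$$\|\mu_{j+1}\|_1=\|\mu_j\|_1+\epsilon\langle w,\mu_j\rangle,\qquad\|\mu_{j+1}\|_q\le(1-\epsilon)\|\mu_j\|_q+a\|\mu_{j+1}\|_1 .$$

The vector $\mu_0$ is uniform, so induction gives $\|\mu_j\|_q\le(a/\epsilon)\|\mu_j\|_1$. By Hölder's inequality, $\|\mu_{j+1}\|_1\le(1+a\|w\|_{q'})\|\mu_j\|_1$. Using $\log(1+x)\ge0.8x$ on $[0,\frac12]$, we obtain $\mathbb Ee^{\Xi(w)}\le1$, where

$$\Xi(w)=0.4(1-\kappa)\sum_{0\le j<t/k}w(Y_j)-\frac tk\,a\|w\|_{q'} .$$

Now take $w_z=\min(m_z,1)$, coordinatewise. By Jensen's inequality,

$$\mathbb E\,\Xi(w_Z)\le\log\sum_z\mathbb Ee^{\Xi(w_z)}\le2b .$$

Let $Q=\mathbb E\langle w_Z,N_t\rangle=\mathbb E\langle w_Z,m_Z\rangle$. Summing over $s\in[k]$ gives

$$0.4(1-\kappa)Q\le2kb+ta\,\mathbb E\|w_Z\|_{q'}.$$

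Since $q'\ge2$, we have $\|w_z\|_{q'}^{q'}\le\langle w_z,m_z\rangle$, and hence $\mathbb E\|w_Z\|_{q'}\le Q^{1/q'}$. This proves the second inequality in (4).

Finally, $N_t(v)^2\ge N_t(v)$ implies $\mathrm{Var}(N_t(v)\mid Z=z)\ge m_z(v)(1-w_z(v))$. Summing over $v$ and averaging over $z$ proves the first. ∎

### B.2 Proof of Proposition 4.1

Take $k=1$ and $q=2$. In part 1, $\nu\le p\mathbf A\mu$ coordinatewise, so (3) holds with $\kappa=p\lambda$ and $a=pd/\sqrt n$. In part 2, $\|\nu\|_\infty\le p\|\mu\|_1$ and $\|\nu\|_1=\|\mu\|_1$, so (3) holds with $\kappa=0$ and $a=\sqrt p$. In both cases $a\ge n^{-1/2}$.

Write $\gamma=1-\kappa$. By (4) and the AM–GM inequality,

$$\frac Qt\le\frac{10b}{\gamma t}+\frac{6.25\,ta^2}{\gamma^2}.$$

Let $x=a\sqrt b\,\gamma^{-3/2}$ and $t=\lceil\sqrt{\gamma b}/a\rceil$. Then $Q/t\le16.25x+6.25x^2$, which is at most $23x$ if $x\le1$. If $x>1$ the claim is trivial. ∎

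### B.3 Proof of Theorem 3.4(1)

We use a standard decomposition of very sparse graphs.

**Lemma B.2.** Suppose every node set $U$ of a graph $\Gamma$ spans at most $(1+\delta)|U|$ edges, where $\delta=1/(12k+9)$. Then $\Gamma$ has a set of *special* edges, at pairwise distance greater than $2k$, whose removal leaves a forest.

*Proof.* We use induction on the number of nodes. A node of degree at most one can be deleted. So can a component that is a cycle, after making one of its edges special.

Otherwise, let $\Gamma$ have $v$ nodes and $e\ge v$ edges. It is a subdivision of a multigraph of minimum degree at least three, with $v'$ nodes and $e'$ edges. Then $e'/3\le e'-v'=e-v\le\delta v$, so some subdivided edge is a path of length at least $1/(3\delta)=4k+3$.

Delete the interior of this path, apply the induction hypothesis, and restore the path with a middle edge made special. That edge is at distance more than $2k$ from the rest of the graph, and any new route along the path is longer than $2k$. The forest gains only two pendant paths. ∎

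**Step 1: an estimate on the tree.** Put $r=\sqrt{p/(1-p)}<1$ and $\tau=p/r+(1-p)r=2\sqrt{p(1-p)}<1$. Lift the walk from time $s$ onward, and fix $y\in\mathbb T$. At most one step brings the lift closer to $y$, and that step has conditional probability at most $p$. So each step multiplies the expectation of $r^{\mathrm{dist}(\cdot,y)}$ by at most $\tau$. Given $X_0,\dots,X_s$, the lift is therefore at $y$ after $j$ steps with probability at most $\tau^jr^{\mathrm{dist}(o,y)}$.

**Step 2: parameters.** Choose $q\in(1,2]$ with $r^{1/q}d^{1/q'}\le1$. Write $\ell_k=(k+1)(k+3)(2k+1)$, and choose $k$ with $(k+1)\ell_k\tau^{k/q'}\le\frac12$. Let $\varepsilon$ be given by (G1) for the $\delta$ of Lemma B.2. We will prove (3) with

$$\kappa=\tfrac12,\qquad a=d^{2k+1}\varepsilon^{-1}n^{-1/q'}.$$

Given $W$, let $U=\{u:\mu(u)>d^{k+1}\|\mu\|_1/(\varepsilon n)\}$. Split $\nu=\nu'+\nu''$ according to whether $X_s\in U$ or $X_s\notin U$. At most $d^k$ nodes can reach a given node in exactly $k$ steps, so $\|\nu''\|_q\le a\|\mu\|_1$. It remains to show that $\|\nu'\|_q\le\frac12\|\mu\|_q$.

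**Step 3: hubs.** Let $\Gamma$ be the subgraph induced by the nodes within distance $k$ of $U$. It has at most $d^{k+1}|U|\le\varepsilon n$ nodes, so Lemma B.2 applies.

The ball of radius $k$ about $u\in U$ contains at most one special edge. A non-backtracking walk in this ball is determined by its endpoints and its signed number of crossings of that edge. Hence each node has at most $2k+1$ preimages within distance $k$ of $o$. By Step 1, on the event $X_s=u\in U$,

$$P(X_{s+j}=v\mid X_0,\dots,X_s)\le(2k+1)\,\tau^jr^{\mathrm{dist}(u,v)}\qquad(0\le j\le k).\tag{5}$$

The next device is in the spirit of weak colouring numbers [23]. Root each tree of the forest. The *hubs* of a node $v\in\Gamma$ are its ancestors at most $k$ levels up, including $v$, together with the endpoints of any special edge within distance $k$ of $v$ in $\Gamma$. There is at most one such edge, so $v$ has at most $k+3$ hubs.

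Every $k$-step walk in $\Gamma$ from $u$ to $v$ visits a common hub of $u$ and $v$. Indeed, it either uses a special edge, or stays in the forest and visits their lowest common ancestor.

**Step 4: interpolation.** For $u\in U$ and $0\le i\le k$, let $\mathbf P_i(u,v)$ be the probability that $X_{s+k}=v$ and that $X_s,\dots,X_{s+k}$ visits a common hub of $u$ and $v$ at distance $i$ from $u$. This probability is taken under the measure with density $W\mathbb 1_{X_s=u}/\mu(u)$. By Step 3,

$$\nu'(v)\le\sum_{i=0}^k\sum_{u\in U}\mu(u)\mathbf P_i(u,v).$$

Summing (5) over the hubs of $u$ at distance $i$ and over $j$ shows that the row sums of $\mathbf P_i$ are at most $\ell_kr^i$. Each column has at most $(k+3)d^i$ nonzero entries, and each entry is at most $(2k+1)\tau^k$ by (5). So the column sums are at most $\ell_kd^i\tau^k$. By Riesz–Thorin interpolation, the map $\mu\mapsto\mu\mathbf P_i$ has $\ell^q$ operator norm at most

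$$(\ell_kr^i)^{1/q}(\ell_kd^i\tau^k)^{1/q'}\le\ell_k\tau^{k/q'}.$$

Summing over $i$ proves (3).

Lemma B.1 and $Q\le t$ now give

$$1-\mathrm{Tr}\,\mathbf C^{(t)}\le10kb/t+5d^{2k+1}\varepsilon^{-1}(t/n)^{1/q'}.$$

For $b\le n$, take $t=k\lceil\sqrt{bn}\rceil$ and apply Lemma 3.2. This proves the bound with $c_2=1/(2q')$. For $b>n$ the bound is trivial once $c_1\ge1$. The claim about NBRW follows from Lemma 3.1. ∎

## Appendix C: Proof of Theorem 3.4(2)

We may assume $p<1$. Put $\epsilon=(p-\frac12)/4$ and $p_0=\frac12+2\epsilon$. Fix a large $T$, let $n>2T+2$, and identify the Hamiltonian cycle with $\mathbb Z_n$. Implied constants below depend only on $p$.

**Construction.** An *episode* moves the walk from $0$ to $1$ in two phases.

The first phase has $T$ steps and uses a biased coin [9] at each site. Call a step *inward* if it goes right from $y\le0$ or left from $y\ge1$. Let $D_y$ be the number of inward steps taken from $y$ so far, minus $p_0$ times the number of all steps taken from $y$. At $y$, the walk steps inward with probability $p_0-\epsilon$ if $D_y>0$, and with probability $p_0+\epsilon$ otherwise.

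The second phase lasts until the walk is at $1$. It steps along a shortest arc towards $1$ with probability $p$, and the other way with probability $1-p$.

The next episode is an independent copy translated by one. The resulting walk is $p$-unpredictable and has memory $2\log n+O(T)$.

**Fluctuations.** Let $\Delta$ be one of the quantities $|D_y|$, or the distance of the walk from $\frac12$, during the first phase. It changes by at most $1$ per step. When $\Delta\ge1$, either the next step cannot change it or its conditional drift is at most $-\epsilon$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{\epsilon\Delta}$ then does not increase. When $\Delta<1$, the next value of $e^{\epsilon\Delta}$ is at most $2$. Thus $\mathbb Ee^{\epsilon\Delta}\le2(j+1)$ at time $j$.

Let $L$ be one plus the maximum of all these quantities over the first phase. Summing over sites and times gives $\mathbb Ee^{\epsilon L}=O(T^3)$, so $\mathbb EL^4=O(\log^4T)$.

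**Visit counts.** Let $N(y)$ count first-phase steps from $y$, and put $\vartheta=(1-p_0)/p_0<1$. The numbers of crossings of an edge in its two directions differ by at most one. This gives $N(0)=N(1)+O(L)$ and

$$N(y+1)=\vartheta N(y)+O(L)\quad(y\ge1),\qquad N(y-1)=\vartheta N(y)+O(L)\quad(y\le0).$$

Let $\pi(y)\propto\vartheta^{|y-1/2|}$ be a probability vector on $\mathbb Z$, and let $c=N(1)/\pi(1)$. Iterating the recursions gives $N(y)=c\pi(y)+O(L)$, uniformly in $y$. For $|y|>L$, $N(y)$ vanishes and $c\pi(y)$ decays geometrically from a value $O(L)$. Hence $\|N-c\pi\|_1=O(L^2)$. Since $\|N\|_1=T$, it follows that $\|N-T\pi\|_1=O(L^2)$.

The duration of the second phase is dominated by the time a $p$-biased walk on $\mathbb Z$ takes to advance $\lceil L\rceil$ steps, which has second moment $O(L^2)$. The count vector $\xi$ of a whole episode therefore satisfies $\mathrm{Tr}\,\mathrm{Cov}(\xi)=O(\log^4T)$.

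Laps of $n$ episodes are i.i.d. and have length at least $nT$. By rotational symmetry their expected counts are uniform, so the stationary law is uniform. Let $\boldsymbol\Pi$ be the projection onto $\mathbf 1^\perp$. The variance formula for regenerative processes gives

$$\mathbf C_X=\frac{\boldsymbol\Pi\,\mathrm{Cov}(\text{counts in a lap})\,\boldsymbol\Pi}{\mathbb E[\text{length of a lap}]}.$$

Episodes are independent, so $\rho(X)=O(\log^4T/T)$ uniformly in $n$. This tends to zero as $T\to\infty$. ∎

## Appendix D: Proof of Proposition 4.2

Let $\mathcal W$ be the set of closed walks of length $2j$ at $o$ in $\mathbb T$. By Kesten's theorem [24], $\frac1{2j}\log|\mathcal W|\to h_c$ as $j\to\infty$. A *local shuffle* at $u$ traverses the images of all walks in $\mathcal W$, under a covering map with $o\mapsto u$, in a uniformly random order.

On the tree, the number of visits to a vertex does not depend on the order. By symmetry it is a function $a_i$ of the vertex's distance $i$ from $o$. So the local shuffle at $u$ visits $v$ exactly $\sum_ia_i\mathbf B_i(u,v)$ times. The sum of this quantity over $u$ does not depend on $v$.

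Fix a closed walk that traverses every edge of $G$ once in each direction. It visits every node $d$ times. A *tour* follows this walk and performs an independent local shuffle after each step. A tour can start at any node, returns to its start, has fixed length $\Lambda=nd(1+2j|\mathcal W|)$, and visits all nodes equally often. Its entropy per step is

$$\frac{\log|\mathcal W|!}{1+2j|\mathcal W|}\ge\frac{|\mathcal W|(\log|\mathcal W|-1)}{1+2j|\mathcal W|}\longrightarrow h_c\qquad(j\to\infty).$$

Repeating tours keeps $N_t-\frac tn\mathbf 1$ bounded, so $\mathbf C_X=\mathbf 0$. The state consists of one of $nd$ positions and the progress of one local shuffle, which takes $O_{d,j}(1)$ values. ∎

## Appendix E: Proof of Theorem 3.4(3)

### E.1 Properties of $R$

Since $I(\omega)\ge k$, we have $\varphi(\beta)\le\log d-\beta$. Letting $\beta\to\infty$ shows that $R\ge0$, with equality for $h\le h_c$. Taking $\beta=\log d-h_c$ gives the lower bound in (2).

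For SRW on $\mathbb T$ we have $\mathbb EI\le kd/(d-2)$, so Jensen's inequality gives $\varphi(\beta)\ge\log d-\beta d/(d-2)$. For $\alpha=(h-h_c)/(\log d-h_c)\in[0,1]$, it follows that

$$\max\{\varphi(\beta),h_c\}\ge\alpha\varphi(\beta)+(1-\alpha)h_c\ge h-\alpha\beta\frac d{d-2}.$$

This is the upper bound in (2). Being convex and finite, $R$ is continuous for $h<\log d$.

### E.2 Lower bound

Fix $\beta,\delta>0$ and $k$, and let $t$ be a multiple of $k$. For $U\subset[n]$ and a walk $(x_0,\dots,x_t)$, define

$$J_U=\sum_{v\notin U}\#\{i\ge1:x_i=v\}^2 .$$

Put $U_z=\{v:m_z(v)>\delta\}$, so that $|U_z|\le t/\delta$. Dropping the nodes of $U_Z$ from the trace gives

$$t\,\mathrm{Tr}\,\mathbf C^{(t)}\ge\mathbb E\sum_{v\notin U_Z}\big(N_t(v)^2-m_Z(v)^2\big)\ge\mathbb EJ_{U_Z}-\delta t.\tag{6}$$

We also have $H(X_0,\dots,X_t\mid Z)\ge th-2b$. The Gibbs variational inequality, applied for each value of $Z$, gives

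$$th-2b-\beta\,\mathbb EJ_{U_Z}\le\max_{|U|\le t/\delta}\ \log\sum_{t\text{-step walks}}e^{-\beta J_U}.\tag{7}$$

Fix such a set $U$. Let $\mathbf M(u,v)$ be the sum of $e^{-\beta J_U}$ over $k$-step walks from $u$ to $v$. Since $J_U$ is superadditive under concatenation, the sum in (7) is at most $\mathbf 1^T\mathbf M^{t/k}\mathbf 1\le n\|\mathbf M\|^{t/k}$. Split $\mathbf M=\mathbf M_0+\mathbf M_1$, where $\mathbf M_0$ collects the walks with $x_1,\dots,x_k\notin U$.

A walk counted in $\mathbf M_0$ has at least as many coincidences as its lift, so $J_U\ge I(\text{lift})$. The row sums of $\mathbf M_0$ are therefore at most $\Omega_k(\beta)$. Lifting from the last node gives the same bound for the column sums, because $I$ is unchanged by reversing $\omega_1,\dots,\omega_k$. Hence $\|\mathbf M_0\|\le\Omega_k(\beta)$.

A walk counted in $\mathbf M_1$ has both ends in the $k$-neighbourhood $U^+$ of $U$, which has at most $d^{k+1}t/\delta$ nodes. So $\mathbf M_1$ is bounded entrywise by the principal submatrix of $\mathbf A^k$ on $U^+$. Hence $\|\mathbf M_1\|\le\lambda^k+d^k|U^+|/n$.

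Combining these bounds with (6), (7) and $\log n\le b$ gives

$$h\le\beta\,\mathrm{Tr}\,\mathbf C^{(t)}+\beta\delta+\frac{3b}t+\frac1k\log\Big(\Omega_k(\beta)+\lambda^k+\frac{d^{2k+1}t}{\delta n}\Big).$$

For $b=o(n)$, take $t=k\lceil\sqrt{bn}\rceil$. Let $n\to\infty$, then $\delta\to0$, then $k\to\infty$. By Lemma 3.2 and (G2),

$$h\le\beta\liminf_n\rho(X)+\max\{\varphi(\beta),h_c\}.$$

Since $\beta$ was arbitrary, $\rho^*\ge R(h)$.

### E.3 Matching construction

By continuity of $R$, it suffices to achieve entropy rate at least $h-\eta$ and ratio at most $R(h)+\eta$, for every $h<\log d$ and $\eta>0$.

**Choice of a block law.** Fix a large $k$. Let $\mathcal K\subset\mathbb R^2$ be the convex hull of $(h_c,0)$ and the points $(H(\zeta)/k,\ \mathbb E_\zeta I/k)$, where $\zeta$ ranges over the laws of $k$-step walks from $o$. This set is compact, and for $\beta\ge0$ the Gibbs principle gives

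$$\max_{(x,y)\in\mathcal K}(x-\beta y)=\max\Big\{h_c,\frac1k\log\Omega_k(\beta)\Big\}\ge h-\beta R(h).$$

Also $\min_{\mathcal K}y=0\le R(h)$. So no line strictly separates $\mathcal K$ from the quadrant $\{x\ge h,\ y\le R(h)\}$, and the two sets meet. By concavity of entropy, there are $\alpha\in[0,1]$ and a single law $\zeta$ with

$$\alpha H(\zeta)/k+(1-\alpha)h_c\ge h,\qquad\alpha\,\mathbb E_\zeta I/k\le R(h).\tag{8}$$

Averaging $\zeta$ over the automorphisms fixing $o$ preserves (8), so we take $\zeta$ to be invariant.

**The self-avoiding phase.** Define a walk $Y$ by independent *stages*. Each stage consists of a block drawn from $\zeta$ and projected to $G$, followed by $s=\lceil\sqrt k\rceil$ SRW steps. The entropy rate of $Y$ is at least $H(\zeta)/k$.

By invariance, the kernel from the start of a block to its $i$th node is a mixture of normalized matrices $\mathbf B_j$, so it is doubly stochastic. If $Y_0$ is uniform, then so is every $Y_i$.

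Fix $\vartheta<1$ with $\lambda/d\le\vartheta$ for large $n$. If $\ell$ SRW steps lie between times $i$ and $j$, the kernel from $Y_i$ to $Y_j$ is a product of doubly stochastic matrices, $\ell$ of which equal $\mathbf A/d$. Hence $|P(Y_i=Y_j)-\frac1n|\le\vartheta^\ell$.

Split the counts over $m$ stages as $N'+N''$, from block steps and SRW steps respectively. By (G2), a block has the same coincidences as its lift with probability $1-o_n(1)$. Summing $P(Y_i=Y_j)-\frac1n$ over pairs of times gives

$$\frac{\mathrm{Tr}\,\mathrm{Cov}\,N'}m\le\mathbb E_\zeta I+o_n(1)+\frac{2k^2\vartheta^s}{1-\vartheta^s},\qquad\frac{\mathrm{Tr}\,\mathrm{Cov}\,N''}m\le s\,\frac{1+\vartheta}{1-\vartheta}.$$

Apply the triangle inequality to $\sqrt{\mathrm{Tr}\,\mathrm{Cov}}$, divide by the stage length, and use (8). For large $k$, this yields

$$\limsup_n\ \alpha\,\rho(Y)\le R(h)+\eta/2.$$

**Combining the phases.** Use tours from Appendix D with entropy per step at least $h_c-\eta/2$. If $\alpha=1$, take $X=Y$. If $\alpha=0$, use only tours. Otherwise, insert one tour at the current node after every $\lceil\alpha\Lambda/((1-\alpha)(k+s))\rceil$ stages of $Y$. The fraction $\alpha_n$ of time spent in stages tends to $\alpha$.

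A tour returns to its start and adds a fixed multiple of $\mathbf 1$ to the counts. So $X$ has uniform stationary law and $\mathbf C_X=\alpha_n\mathbf C_Y$. Given the initial state, the path determines the random choices in every completed stage and tour. Therefore, for large $n$,

$$h(X)\ge\alpha_nH(\zeta)/k+(1-\alpha_n)(h_c-\eta/2)\ge h-\eta .$$

The state consists of a bounded number of nodes and counters of size $O(n)$, together with the current block or local shuffle. Thus the memory is $O(\log n)$. The chain on reachable states is irreducible, because the kernel of a stage has norm less than one on $\mathbf 1^\perp$. ∎

## Appendix F: Proof of Proposition 4.3

Fix a law on words in $[d]^\ell$ that is invariant under permutations of the alphabet. Each node reads its own random word, one letter per departure, and sends the walk to the neighbour with that label. When the word ends, the node starts an independent one. Letters can be generated as needed from the stored prefixes, so $n\,d^{\ell n}$ states suffice. We restrict the chain to a closed communicating class.

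Let $y\in\mathbb R^d$ be the vector of letter counts of a word minus $\frac\ell d\mathbf 1$. We claim that

$$\mathbf C_X=\frac{d\,\mathbb E\|y\|_2^2}{(d-1)\,\ell}\;\mathbf C_{\rm SRW}.\tag{9}$$

Let $g$ have mean zero, put $\mathbf P=\mathbf A/d$, and solve $\psi-\mathbf P\psi=g$. Up to an error bounded in $t$,

$$\sum_{s<t}g(X_s)=\sum_{s<t}\big(\psi(X_{s+1})-\mathbf P\psi(X_s)\big).$$

A complete word at a node $u$ with neighbours $u_1,\dots,u_d$ contributes $\sum_ay_a\psi(u_a)$ to the right side. By symmetry this has mean zero and variance $\frac d{d-1}\mathbb E\|y\|_2^2\,\sigma_u^2$, where $\sigma_u^2$ is the variance of $\psi$ at a uniform neighbour of $u$.

Reveal each word in full when it is started, and add its contribution at that time. This gives a martingale with bounded increments that stays within bounded distance of $\sum_{s<t}g(X_s)$. Its law of large numbers shows that the stationary law is uniform. Since $u$ starts $N_t(u)/\ell+O(1)$ words by time $t$, its second moment gives

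$$g^T\mathbf C_Xg=\frac{d\,\mathbb E\|y\|_2^2}{(d-1)\ell}\cdot\frac1n\sum_u\sigma_u^2 .$$

For $\ell=1$ the walk is SRW and the prefactor is $1$. This proves (9).

**Part 1.** Use a uniformly random word containing each letter exactly $\ell/d$ times. Then $y=0$. The entropy rate is at least $\frac1\ell\log\big(\ell!/((\ell/d)!)^d\big)$, which tends to $\log d$.

**Part 2.** We may assume $p\le1$. With probability $\epsilon=p-1/d$, choose the next letter uniformly among the least used ones, and otherwise choose it uniformly from $[d]$. The walk is then $p$-unpredictable.

Let $\Delta_j$ be the squared norm of the centred letter counts after $j$ letters. The smallest centred count is at most $-\sqrt{\Delta_j}/(2d)$. So $\Delta_{j+1}-\Delta_j$ has conditional mean at most $1-\epsilon\sqrt{\Delta_j}/d$ and modulus at most $2\sqrt{\Delta_j}+1$. For some $c=c(d,p)$, it follows that

$$\mathbb E[\Delta_{j+1}^2-\Delta_j^2\mid\text{past}]\le2\Delta_j\big(1-\epsilon\sqrt{\Delta_j}/d\big)+\big(2\sqrt{\Delta_j}+1\big)^2\le c-\Delta_j .$$

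Summing over $j$ gives $\liminf_\ell\mathbb E\Delta_\ell\le c$. The prefactor in (9) is therefore below $\eta$ for a suitable $\ell=\ell(d,p,\eta)$. ∎
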